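# Weak recovery and diffuse error suffice to estimate order and accuracy from the variation of eigenvectors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The user of a dimension reduction method wants to know how many estimated directions carry signal, and how close they are to the true subspace. In high dimensions the bootstrap can fail to reproduce the variation of eigenvectors, and existing estimates of their accuracy are tied to particular models and methods. We treat an arbitrary measurable method that returns a bounded number of directions from $m$ independent observations with an arbitrary common distribution. We impose two conditions: the error favours no fixed direction, and with probability near one the fit has nonvanishing correlation with every signal direction. For any $\epsilon>0$ and large $m$, the realized principal angles and the order can then be estimated to any prescribed accuracy from $(1+\epsilon)m$ observations, using only inner products between boundedly many refits. Under the first condition alone, the procedure is conservative. Neither condition, nor the extra observations, can be dropped in general. The main tool is a Hoeffding decomposition whose terms are, in the limit, orthogonal almost surely. The weights given to the tuning constants come from a minimax argument, and no rate of convergence is obtained.

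*Some key words*: Hoeffding decomposition; Ladle estimator; Order determination; Principal angle; Resampling; Sufficient dimension reduction.

## 1. INTRODUCTION

Many statistical methods end with a few eigenvectors. In principal component analysis their target is the span of the population spikes. In canonical correlation analysis it is the span of the canonical directions, in independent component analysis the non-Gaussian subspace, and in sufficient dimension reduction the central subspace (Li, 1991).

These problems have a common form. Let $X_1,X_2,\ldots$ be independent observations from a distribution $F$ on any measurable space. A response, or a random seed, is regarded as part of $X_i$. A *method* is a measurable map $V$ from $m$ observations to $p\times K$ matrices with operator norm $\|V\|\le1$. The target is a subspace $\mathcal S\subset\mathbb R^p$ of unknown dimension $d\le K$, with orthogonal projection $\Pi$. We call $(F,m,V,\mathcal S)$ a *problem*, and study
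$$\Omega=V^\top\Pi V,\qquad V=V(X_1,\ldots,X_m).\tag{1}$$
If $V$ has orthonormal columns, the eigenvalues $\lambda_1(\Omega)\ge\cdots\ge\lambda_d(\Omega)$ are the squared cosines of the principal angles between the fit and $\mathcal S$. If they are positive, the rank of $\Omega$ is the order $d$. The matrix $\Omega$ is random and describes the fit at hand. It is not the mean of an observable loss, so a validation sample does not estimate it directly.

Ye & Weiss (2003) proposed to judge a fitted subspace by its variation under the bootstrap. Luo & Li (2016) combined this variation with the eigenvalues in their ladle estimator of $d$, which serves all of the above problems at once. Their consistency theorem takes $p$ fixed, and assumes an asymptotically linear matrix statistic and a valid bootstrap. When $p$ is comparable to $m$, eigenvectors are typically inconsistent (Paul, 2007) and standard resampling is unreliable (El Karoui & Purdom, 2019; Clarté et al., 2024).

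High-dimensional work has therefore proceeded model by model. Formulas for the angles are known for spiked matrices (Paul, 2007; Benaych-Georges & Nadakuditi, 2011) and canonical correlations (Bykhovskaya & Gorin, 2023). Bellec (2022) estimates the correlation between a convex M-estimator and a single index, for Gaussian predictors and an unknown link. Predictor augmentation (Luo & Li, 2021) has been adapted to high-dimensional Gaussian principal components by Radojičić & Virta (2025). Chandak & Yun (2026) select the order in a spiked model by comparing fits on disjoint subsamples, and show that splitting raises the signal strength required. For general algorithms, Luo & Barber (2024) show that black-box inference about expected risk is severely limited unless the available sample is many times the training sample.

We show that refitting determines $\Omega$ without a model, provided that two quantities are small:
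$$\kappa=\|(I-\Pi)E(VV^\top)(I-\Pi)\|,\qquad \rho(c)=\mathrm{pr}\{\lambda_d(\Omega)<c\}.\tag{2}$$
Here $c>0$ is any constant, and $\rho(c)=0$ if $d=0$. Small $\kappa$ says that the error favours no fixed direction. Small $\rho(c)$ is the property known as weak recovery. For fixed $K$ and large $m$, Theorem 2 then gives an accurate estimator of $\Omega$, and hence of $d$, from $(1+\epsilon)m$ observations. It assumes no moments, normality, equivariance, smoothness or stability. Thus a method with diffuse error can report its own accuracy and the order at essentially the sample size at which it achieves weak recovery.

The theorem establishes what is possible, and gives no usable bound on the number of refits. It also does not replace the ladle for fixed $p$, where $\kappa$ is usually not small. All proofs are in the Appendix.

## 2. THE PERSISTENCE ESTIMATOR

Two examples motivate the construction. Suppose first that $V$ is proportional to the mean of $m$ observations from $N(\mu,I_p)$, with $p/m\to\gamma$. Hold a fraction $t$ of the observations fixed, and redraw each of the others from a pool of $M$ candidates. The part of the mean shared by the refits has squared length close to $\|\mu\|^2+\gamma\{t+(1-t)/M\}$. Values of $t$ near one need few spare observations, and extrapolation to $t=0$ isolates $\|\mu\|^2$ when $M$ is large.

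Suppose instead that $V$ is the direction of the most outlying observation. This direction recurs in many refits, although it is noise. It disappears only when that observation is deleted. The estimator accordingly has an extrapolation stage and a deletion stage.

Let $0<\epsilon\le1$ and suppose that $n\ge(1+\epsilon)m$ observations are available. Place the first $m_1=\lfloor(1+\epsilon/2)m\rfloor$ in *slots* $1,\ldots,m_1$, and keep the rest in reserve. A *dyadic set* is a finite union of intervals $((k-1)2^{-N},k2^{-N}]\subset(0,1]$. Slot $i$ belongs to such a set if $i/m_1$ does. Fix a power of two $f\ge8/\epsilon$, and call $B_j=((j-1)/f,j/f]$ the $j$th *fold*.

For $2^N\ge f$, let $\mathcal A_N$ consist of the unions of dyadic intervals of length $2^{-N}$ whose total length is at least $1-2/f$. Each $A\in\mathcal A_N$ contains at least $m$ slots when $m$ is large. Let $V_A$ be the fit on the first $m$ of them, or zero if there are fewer. In particular, $V_{(0,1]}=V$. Collect the columns of all the $V_A$, $A\in\mathcal A_N$, in a matrix $U$.

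For the first stage, choose integers $M,b\ge2$ and put $R=\lfloor\epsilon b/(4M)\rfloor$. Give the slots independent labels $\beta_i$, uniform on $\{1,\ldots,b\}$. Each slot with $\beta_i\le R$ receives $M-1$ reserve observations of its own, so that it has $M$ candidates. The expected demand is at most $3\epsilon m/8$, so the reserve suffices with probability tending to one. If it does not, the estimate is zero.

For $j=0,\ldots,R$, redraw every slot with $\beta_i\le j$ uniformly from its candidates, and recompute $U$ to obtain $U^*$. Let $\hat C_j$ be the average of $U^*U^{*\top}$ over $L$ independent repetitions. For $\eta>0$, put
$$\hat G=\sum_{j=0}^R w_j\,U^\top\hat C_j(\hat C_j+\eta I)^{-1}U.\tag{3}$$
With $T_R$ the Chebyshev polynomial of degree $R$, the weights are defined by the polynomial identity in $k$
$$\sum_{j=0}^Rw_j\binom{b-k}{j}\Big/\binom bj=T_R\Big(\frac{b+1-2k}{b-1}\Big)\Big/T_R\Big(\frac{b+1}{b-1}\Big).\tag{4}$$
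They exist because $\binom{b-k}{j}$ has degree $j$. The right-hand side equals one at $k=0$, and is at most $2\exp(-2R/b^{1/2})$ in absolute value for $1\le k\le b$. This use of Chebyshev polynomials comes from approximate inclusion–exclusion (Linial & Nisan, 1990). The idea of perturbing and then extrapolating is familiar from Cook & Stefanski (1994).

For the second stage, let $Z$ be the square root of the positive part of $\hat G$. Its columns correspond to those of $U$. Let $Z_0$ contain the columns for $A=(0,1]$, and $Z_j$ those for the sets $A$ disjoint from $B_j$. For an integer $r\ge1$, put
$$\hat Q=\frac1f\sum_{j=1}^fZ_jZ_j^\top(Z_jZ_j^\top+N^{-1}I)^{-1},\qquad\hat\Omega_\theta=Z_0^\top\hat Q^{\,r}Z_0,\tag{5}$$
and replace any eigenvalue of $\hat\Omega_\theta$ above one by one. A high power of $\hat Q$ retains only directions that persist whichever fold is deleted. We take $1/\eta$ to be an integer, so that $\theta=(r,M,N,b,\eta,L)$ ranges over a countable set.

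DEFINITION 1. *A persistence estimator is a convex combination, with nonrandom weights, of finitely many of the matrices $\hat\Omega_\theta$.*

Such an estimator uses the data only through inner products between fitted directions. Its number of fits does not depend on $m$ or $p$.

## 3. THEORETICAL CHARACTERIZATION OF THE VARIATION UNDER REFITTING

The classical decomposition of Hoeffding (1948) describes the agreement between overlapping fits on average over samples. To estimate the random matrix $\Omega$, we need a description that holds for the observed sample.

Consider any sequence of problems, indexed by $\nu$, with $m\ge\nu$. We allow the $\nu$th problem to be drawn from a finitely supported prior. Its identity is then included in every $\sigma$-field, and distributional statements are conditional on it. Let $\mathcal F_0$ be the $\sigma$-field that it generates.

Fix $M$. For the analysis, give every slot an independent sample $Y_i=(Y_{i1},\ldots,Y_{iM})$ from $F$, and write $X_i=Y_{i\sigma_i}$, where the $\sigma_i$ are independent and uniform. The arrays $Y$, $\sigma$ and $\beta$ are independent. Unless the reserve is exhausted, this reproduces the joint distribution of $\hat\Omega_\theta$ and $\Omega$. The estimator never uses the spare candidates of slots with $\beta_i>R$.

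For a dyadic set $A$, let $\mathcal X(A)$, $\mathcal Y(A)$ and $\mathcal Z(A)$ be generated, respectively, by the $X_i$, the $Y_i$ and the pairs $(Y_i,\sigma_i)$ of the slots in $A$. We omit the argument when $A=(0,1]$. For $B\subset\{1,\ldots,b\}$, let $\mathcal F(B)$ be generated by $Y$, $\beta$ and the $\sigma_i$ with $\beta_i\in B$.

We take limits in $\nu$ along a fixed nonprincipal ultrafilter, and work on the ultraproduct probability space (Loeb, 1975; Elek & Szegedy, 2012). We use the following standard facts. A uniformly bounded sequence of random variables $z_\nu$ has a measurable limit $z$, with $E(z)=\lim E(z_\nu)$. For a sequence of $\sigma$-fields $\mathcal F=(\mathcal F_\nu)$, the limits of bounded $\mathcal F_\nu$-measurable variables are, up to null sets, the bounded variables measurable for a $\sigma$-field, again written $\mathcal F$. Finally, $E(z\mid\mathcal F)=\lim E(z_\nu\mid\mathcal F_\nu)$.

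Call a uniformly bounded sequence of random vectors $u=(u_\nu)$ *basic*, and put $\langle u,v\rangle=\lim u_\nu^\top v_\nu$. Let $\mathcal H$ be the completion of the basic vectors in the norm $\|u\|_2=(E\langle u,u\rangle)^{1/2}$. The inner product $\langle u,v\rangle$ and length $\|u\|$ extend to $\mathcal H$ as random variables.

DEFINITION 2. *Let $\mathcal H(\mathcal F)$ be the closed span of the products $zw$, where $w$ is a basic $\mathcal F$-measurable vector and $z$ is any bounded random variable. The part of $u$ predictable from $\mathcal F$ is its orthogonal projection $P_{\mathcal F}u$ onto $\mathcal H(\mathcal F)$. We write $P_0=P_{\mathcal F_0}$.*

The coefficients $z$ need not be $\mathcal F$-measurable. Thus $P_{\mathcal F}u$ is the part of $u$ lying in a low-dimensional subspace that can be chosen from $\mathcal F$. Unlike a conditional expectation, it is not destroyed by giving an eigenvector a random sign. The construction is analogous to the conditionally compact part of a function in ergodic theory (Furstenberg, 1977).

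THEOREM 1. *For any sequence of problems as above, with $K$ fixed, let $u$ be a fixed linear combination of columns of the $V_A$. The following hold almost surely.*

(i) *There are nonnegative random variables $\alpha_0,\ldots,\alpha_b$, with sum $\|u\|^2$ and with $\alpha_0=\|P_{\mathcal Y}u\|^2$, such that for every $B\subset\{1,\ldots,b\}$ of size $b-j$,*
$$\|P_{\mathcal F(B)}u\|^2=\sum_{k=0}^b\alpha_k\binom{b-k}{j}\Big/\binom bj.\tag{6}$$

(ii) *Let $z=P_{\mathcal Y}u-P_0u$. For every $\zeta>0$ there is a dyadic set $J$ of length at most $\zeta$, depending on the outcome, such that*
$$\|P_{\mathcal X(J^c)}z\|\le M^{-1/2}\|z\|+\zeta.\tag{7}$$

Neither $\kappa$ nor $\rho$ enters this theorem. Part (i) shows that the first stage estimates the inner products between the vectors $P_{\mathcal Y}u$. Part (ii) shows that whatever these vectors contain beyond nonrandom directions can be almost entirely removed by deleting an arbitrarily small fraction of the slots.

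## 4. CONSISTENCY OF THE PERSISTENCE ESTIMATOR

We state the conditions with a tolerance $\tau>0$.

*Assumption* 1. The error is diffuse: $\kappa\le\tau$.

*Assumption* 2. The method weakly recovers $\mathcal S$: $\rho(c)\le\tau$.

If $V'$ is the fit on an independent sample, then $E\|V^\top(I-\Pi)V'\|_{\mathrm F}^2$ lies between $\kappa^2$ and $K\kappa$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Assumption 1 therefore says that two independent studies make nearly orthogonal errors. This is a high-dimensional form of the intuition of Ye & Weiss (2003) that superfluous eigenvectors point in arbitrary directions.

THEOREM 2. *Fix $K$ and $\epsilon,c,\delta\in(0,1]$. There are a number $\tau\in(0,\delta]$ and a persistence estimator $\hat\Omega$, depending only on these four constants, such that the following hold for every problem with $m\ge1/\tau$ and every $n\ge(1+\epsilon)m$.*

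(i) *Under Assumption 1, $E\max\{\lambda_1(\hat\Omega-\Omega),0\}\le\delta$.*

(ii) *Under Assumptions 1 and 2, $E\|\hat\Omega-\Omega\|\le\delta$.*

The bounds are uniform over the sample space, the distribution, the dimension and the method. The matrix $\Omega$ need not concentrate around a constant. The fit may depend heavily on a single observation, or change completely when one is replaced.

COROLLARY 1. *In the setting of Theorem 2, let $\hat d$ be the number of eigenvalues of $\hat\Omega$ above $c/2$. Under Assumption 1, $\mathrm{pr}(\hat d>d)\le2\delta/c$. Under Assumptions 1 and 2, $\mathrm{pr}(\hat d\ne d)\le3\delta/c$.*

COROLLARY 2. *Fix $K$ and a positive sequence $\tau_m\to0$. There are estimators based on $m+o(m)$ observations such that $E\|\hat\Omega-\Omega\|\to0$ and $\mathrm{pr}(\hat d=d)\to1$ along every sequence of problems satisfying $\kappa\le\tau_m$ and $\rho(c)\le\tau_m$ for some fixed $c>0$. The estimators do not depend on $c$.*

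When $V^\top V=I$, the loss $\|VV^\top-\Pi\|_{\mathrm F}^2$ equals $K+d-2\,\mathrm{tr}(\Omega)$. Methods that satisfy the assumptions can thus be compared by their realized losses, which is the kind of comparison Ye & Weiss (2003) sought. Moreover, $\|VAV^\top-\Pi\|_{\mathrm F}$ is minimized over $K\times K$ matrices $A$ at $A=\Omega$. Hence $V\hat\Omega V^\top$ asymptotically attains the loss of the oracle shrinkage of the fitted projection.

## 5. EXAMPLES

Symmetry is not required by Theorem 2, but it gives a simple way to check Assumption 1.

PROPOSITION 1. *Suppose that a group of orthogonal matrices leaves $\mathcal S$ invariant, and that $OVV^\top O^\top$ has the distribution of $VV^\top$ for each $O$ in the group. If every nonzero invariant subspace of $\mathcal S^\perp$ has dimension at least $D$, then $\kappa\le K/D$.*

(i) Heterogeneous and heavy-tailed noise. Let $x\in\mathbb R^p$ be the predictor, and let $\mathcal S^\perp$ be an orthogonal sum of unknown subspaces, each of dimension at least $D$. Suppose that rotating $x$ within any one of them leaves the distribution of an observation unchanged. The lengths of the components may have no moments, and may depend arbitrarily on one another and on the signal. Every orthogonally equivariant method then has $\kappa\le K/D$. This covers principal components, canonical correlations, fourth-order blind identification, sliced inverse regression and directional regression, with ties broken at random. For large $D$, only weak recovery remains to be checked, and no formula for the limiting angles is needed.

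(ii) The spiked model. Let $X_i\sim N(0,I_p+\sum_{k\le d}s_ke_ke_k^\top)$, with orthonormal $e_k$, fixed $s_1>\cdots>s_d$ and $p/m\to\gamma\in(0,1)$. Let $V=(v_1,\ldots,v_K)$ contain the leading sample eigenvectors. Then $\kappa\le K/(p-d)$. If $s_d>\gamma^{1/2}$, then for $k,l\le d$ the quantity $(v_k^\top e_l)^2$ converges in probability to $(1-\gamma/s_k^2)/(1+\gamma/s_k)$ when $k=l$, and to zero otherwise (Paul, 2007). So Assumption 2 eventually holds for small $c$.

Since $\epsilon$ is arbitrary, Corollary 1 gives an arbitrarily small limiting error probability whenever $s_d>\lim(p/n)^{1/2}$. For a single spike below this threshold, the distribution of the sample eigenvalues is contiguous to that with no spike (Onatski et al., 2013), so no procedure is consistent uniformly over the direction of the spike. The general procedure therefore reaches the optimal threshold without using the model.

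## 6. NECESSITY OF THE CONDITIONS

The next result applies to all estimators, including those that know the map $V$. Risk means $E\|\hat\Omega-\Omega\|$.

PROPOSITION 2. *Let $K=1$, $0<c\le1$ and $0<\tau<e^{-1}$. As $m\to\infty$, the lower limit of the minimax risk is at least*

(i) *$\tau^{1+\epsilon}/2$ over problems with $\kappa\le1/m$ and $\rho(c)\le\tau$, if $n=\lceil(1+\epsilon)m\rceil$;*

(ii) *$\tau^{1+\epsilon}/2$ over problems with $\kappa\le\tau$ and $\rho(c)=0$, if $n=\lceil(1+\epsilon)m\rceil$;*

(iii) *$1/2$ over problems with $\kappa\le1/m$ and $\rho(c)\le1/m$, if $n=m$.*

Uniform consistency thus requires both quantities in (2) to vanish, and requires some observations beyond those used in the fit. Whether a risk polynomial in $\tau$ can be attained is left open.

## APPENDIX

### A·1. *An almost sure Hoeffding decomposition*

Multiplication by a bounded random variable $z$ is self-adjoint on $\mathcal H$ and preserves $\mathcal H(\mathcal F)$, so it commutes with $P=P_{\mathcal F}$. Hence $E(z\langle Pu,v\rangle)=E(z\langle u,Pv\rangle)$ for all such $z$, and
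$$\langle Pu,v\rangle=\langle u,Pv\rangle=\langle Pu,Pv\rangle\quad\text{almost surely.}$$
Each argument below involves countably many vectors and projections. Close the set of vectors under these projections and under rational linear combinations. For each outcome outside one null set, we obtain vectors and orthogonal projections in an ordinary Hilbert space, satisfying the same identities. We use this convention throughout.

LEMMA A1. (a) *Let $U$ have finitely many basic columns, let $u=Ua$ for a fixed vector $a$, and let $C=E(UU^\top\mid\mathcal F)$, computed for each $\nu$. Let $g_\eta(x)$ be $1(x>\eta)$, $x/(x+\eta)$ or $\log(1+x/\eta)/\log(1+1/\eta)$. Then $g_\eta(C)u\to P_{\mathcal F}u$ in $\mathcal H$ as $\eta\to0$.*

(b) *If, for each $\nu$, the fields $\mathcal F$ and $\mathcal G$ contain $\mathcal E$ and are conditionally independent given $\mathcal E$, then $P_{\mathcal G}P_{\mathcal F}=P_{\mathcal E}$.*

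*Proof.* Let $c_0$ bound $\mathrm{tr}(C)$, and put $u_s=1(C>s)u$. This is a combination of at most $c_0/s$ eigenvectors of $C$, so it lies in $\mathcal H(\mathcal F)$. For $t<s$ we have $\|u_t-u_s\|_2^2=\|u_t\|_2^2-\|u_s\|_2^2$, so $u_s$ converges as $s\to0$. If $w$ is basic and $\mathcal F$-measurable with $\|w\|\le1$, conditioning on $\mathcal F$ gives $E\langle w,u-u_s\rangle^2\le s\|a\|^2$. The limit of $u_s$ is therefore $P_{\mathcal F}u$.

Splitting the spectrum at $t$ and $s$ bounds $\|g_\eta(C)u-u_s\|_2$, for $\eta\le1$, by a constant times
$$\sup_{s<x\le c_0}|g_\eta(x)-1|+\|u_t-u_s\|_2+\sup_{x\le t}g_\eta(x).$$
Letting $t$, $\eta$ and $s$ tend to zero, in that order, proves (a).

If $u$ is basic and $\mathcal F$-measurable, then $E(uu^\top\mid\mathcal G)=E(uu^\top\mid\mathcal E)$, so (a) gives $P_{\mathcal G}u=P_{\mathcal E}u$. This extends to $\mathcal H(\mathcal F)$, since the projections commute with scalar multipliers. Thus $P_{\mathcal G}P_{\mathcal F}=P_{\mathcal E}P_{\mathcal F}=P_{\mathcal E}$. □

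Suppose that finitely many blocks of variables are conditionally independent given a base field. Let $P_B$ be the projection for the base field together with the blocks in $B$. Lemma A1(b) gives $P_BP_{B'}=P_{B\cap B'}$. For $u$ predictable from all the blocks, put $u_S=\sum_{B\subset S}(-1)^{|S\setminus B|}P_Bu$. By inclusion–exclusion, $u=\sum_Su_S$, and $P_Bu_S$ equals $u_S$ if $S\subset B$ and zero otherwise. If $S\not\subset S'$, then $\langle u_S,u_{S'}\rangle=\langle P_{S'}u_S,u_{S'}\rangle=0$. Consequently,
$$\|P_Bu\|^2=\sum_{S\subset B}\|u_S\|^2\quad\text{almost surely.}\tag{A1}$$

### A·2. *A concentration inequality*

The following finite-sample bound does not depend on the dimension or the number of slots.

LEMMA A2. *Let $\sigma$ be uniform on $\{1,\ldots,M\}^{m_1}$, and let $u=u(\sigma)\in\mathbb R^p$ satisfy $\|u\|\le1$. Put $\ell(x)=\log(1+x/\eta)$, and suppose that $\Lambda=\ell(1)\ge3$. For a set $\mathcal I$ of slots, define*
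$$C_{\mathcal I}=E(uu^\top\mid\sigma_i,\ i\in\mathcal I),\qquad\phi(\mathcal I)=u^\top\ell(C_{\mathcal I})u/\Lambda.$$
*If $\mathcal I$ includes each slot independently with probability $q$, independently of $\sigma$, then*
$$E[\mathrm{var}\{\phi(\mathcal I)\mid\sigma\}]\le27M^2\Lambda^{-1}\log\Lambda.$$

*Proof.* Write $A+s$ for $A+sI$. We use the facts that the logarithm is operator monotone and operator concave, and that
$$\mathrm D(A,B)=\mathrm{tr}(A\log A-A\log B-A+B)$$
is nonnegative and jointly convex on pairs of positive definite matrices (Lindblad, 1974; Carlen, 2010).

By the Efron–Stein inequality (Efron & Stein, 1981), the quantity to be bounded is at most $qE\sum_{i\notin\mathcal I}\{\phi(\mathcal I\cup\{i\})-\phi(\mathcal I)\}^2$. Fix $\mathcal I$ and its coordinates. From now on, sums run over $i\notin\mathcal I$ and expectations are over the remaining coordinates. Put $C=C_{\mathcal I}$, $C_i=C_{\mathcal I\cup\{i\}}$ and $\Delta_i=C_i-C$. Then $E(\Delta_i)=0$ and $0\preceq C_i\preceq MC$. It suffices to prove
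$$\sum_iE[u^\top\{\ell(C_i)-\ell(C)\}u]^2\le27M^2\Lambda\log\Lambda.\tag{A2}$$
The derivative of $\ell$ at $C$ is $\mathcal L(\Delta)=\int_\eta^\infty(C+s)^{-1}\Delta(C+s)^{-1}ds$. Put $\chi_i=E\,\mathrm{tr}\{\Delta_i\mathcal L(\Delta_i)\}$.

*Step* 1. We bound $\sum_i\chi_i$ by an information argument of the type used by Nayak (1999). Taylor's formula gives
$$\mathrm D(C_i+\eta,C+\eta)=\int_0^1(1-t)\int_\eta^\infty\mathrm{tr}[\{\Delta_i(C+t\Delta_i+s)^{-1}\}^2]\,ds\,dt.$$
Now $C+t\Delta_i+\eta\preceq M(C+\eta)$, and $\mathrm{tr}\{(\Delta_iA)^2\}$ is increasing in $A\succeq0$. Rescaling $s-\eta$ by $M$ shows that $E\,\mathrm D(C_i+\eta,C+\eta)\ge\chi_i/(2M)$.

Reveal the remaining coordinates one at a time. Let $A_i^-$ and $A_i$ be the conditional expectations of $uu^\top$ just before and just after revealing $\sigma_i$. Their conditional expectations given $\sigma_i$ are $C$ and $C_i$. Joint convexity and the martingale property give
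$$E\,\mathrm D(C_i+\eta,C+\eta)\le E\,\mathrm D(A_i+\eta,A_i^-+\eta)=E\psi(A_i)-E\psi(A_i^-),$$
where $\psi(A)=\mathrm{tr}\{(A+\eta)\ell(A)-A\}$. The sum telescopes. Since $\psi\ge0$ and $\psi(uu^\top)\le\Lambda$,
$$\sum_i\chi_i\le2M\Lambda.\tag{A3}$$

*Step* 2. We bound the linear terms $a_i=u^\top\mathcal L(\Delta_i)u$ by the entropy argument of Impagliazzo et al. (2014). Fix $x$ with $\|x\|\le1$. The function $h(\sigma)=x^\top\mathcal L(uu^\top)x$ takes values in $[0,1/\eta]$ and has mean $\mu=x^\top C(C+\eta)^{-1}x\le1$. If $\mu>0$, let $\pi$ have density $h/\mu$ with respect to the uniform distribution, and let $\pi_i$ be its marginals. Then $x^\top\mathcal L(\Delta_i)x=\mu\{M\pi_i(\sigma_i)-1\}$.

The relative entropies of the $\pi_i$ from uniform sum to at most that of $\pi$, which is at most $\log\{1/(\eta\mu)\}$. Pinsker's inequality gives
$$\sum_i\{x^\top\mathcal L(\Delta_i)x\}^2\le\tfrac12M^2\mu^2\log\{1/(\eta\mu)\}\le M^2\Lambda.$$
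If $\mu=0$, all terms vanish. The bound holds for every $x$ and $\sigma$, so we may take $x=u(\sigma)$. Thus $\sum_ia_i^2\le M^2\Lambda$, and also $|a_i|\le M$.

*Step* 3. Put $R_i(t)=t\mathcal L(\Delta_i)-\ell(C+t\Delta_i)+\ell(C)$ for $0\le t\le1$. This matrix function is convex, and its value and derivative vanish at zero. It is therefore positive semidefinite and increasing. It depends on $\sigma$ only through $\sigma_i$, so
$$\begin{aligned}E\,u^\top\{R_i(1)-R_i(t)\}u&\le E\,\mathrm{tr}[(C_i+\eta)\{R_i(1)-R_i(t)\}]\\&=(1-t)\chi_i-E\,\mathrm D(C_i+\eta,C+t\Delta_i+\eta)\le(1-t)\chi_i.\end{aligned}\tag{A4}$$
The equality uses $E(\Delta_i)=0$.

Take $t=1-1/\Lambda$, and put $y_i=u^\top R_i(t)u$ and $z_i=u^\top\{R_i(1)-R_i(t)\}u$. The increment in (A2) is $a_i-y_i-z_i$. Applying (A4) at zero and at $t$, and using (A3), gives $\sum_iE(y_i)\le2M\Lambda$ and $\sum_iE(z_i)\le2M$. Since $C+t\Delta_i+\eta\succeq(C+\eta)/\Lambda$, operator monotonicity gives $0\le y_i\le M+\log\Lambda$. Also $0\le z_i\le u^\top R_i(1)u\le M+\Lambda$. The left-hand side of (A2) is thus at most
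$$3\{M^2\Lambda+2M\Lambda(M+\log\Lambda)+2M(M+\Lambda)\}\le27M^2\Lambda\log\Lambda.\qquad\square$$

### A·3. *Proof of Theorem 1*

(i) Rescale so that $\|u\|\le1$. By Lemma A1(a), $\|P_{\mathcal F(B)}u\|^2$ is the limit in mean, as $\eta\to0$, of $u^\top\ell[E\{uu^\top\mid\mathcal F(B)\}]u/\Lambda$. Conditionally on $Y$, this is the variable $\phi(\mathcal I)$ of Lemma A2, with $\mathcal I=\{i:\beta_i\in B\}$ and $q=|B|/b$. Its conditional mean given $(Y,\sigma)$ depends on $B$ only through $|B|$. Its mean squared deviation from that conditional mean tends to zero with $\eta$, uniformly in $\nu$. Hence $\|P_{\mathcal F(B)}u\|^2$ almost surely depends only on $|B|$.

Given $(Y,\beta)$, the $b$ groups of coordinates of $\sigma$ are independent. Averaging (A1) over all $B$ of size $b-j$ gives (6), with $\alpha_k=\sum_{|S|=k}\|u_S\|^2$. Since $\beta$ is independent of $(Y,\sigma)$, Lemma A1(b) gives $u_\emptyset=P_{\mathcal Y}u$.

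(ii) We prove (7) for $z=v-P_0v$, where $v$ is any element of $\mathcal H(\mathcal Y)$. The argument is related in spirit to the junta approximation of Dinur et al. (2008). For a fixed outcome, the set of vectors for which (7) can be achieved for every $\zeta$ is closed. Almost surely, $v$ lies in the closure of the rational span of a countable set of basic $\mathcal Y$-measurable vectors. We may therefore assume that $v$ is basic and $\mathcal Y$-measurable, with $\|v\|\le1$.

Use the $2^N$ dyadic intervals of length $2^{-N}$ as blocks, and identify a set of blocks with its union. Let $v_S$ be the components of $v$ for the fields $\mathcal Z(B)$. Put $y_S=\|v_S\|^2$ and $x_S=\|P_{\mathcal X}v_S\|^2$. By Lemma A1(b),
$$P_{\mathcal Z(B)}v=P_{\mathcal Y(B)}v,\qquad P_{\mathcal X}P_{\mathcal Z(B)}=P_{\mathcal Z(B)}P_{\mathcal X}=P_{\mathcal X(B)}.$$
The vectors $P_{\mathcal X}v_S$ are thus the components of $P_{\mathcal X}v$, and
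$$\|P_{\mathcal X(B)}z\|^2=\sum_{\emptyset\ne S\subset B}x_S,\qquad P_{\mathcal X}v_S=\sum_{B\subset S}(-1)^{|S\setminus B|}P_{\mathcal X(B)}v.\tag{A5}$$
Lemma A1(a) now shows that $y_S$ is $\mathcal Y$-measurable. It also shows that $x_S$ is a limit of bounded functions of $Y$ and the $\sigma_i$ in the blocks of $S$. So $x_S$ and $x_{S'}$ are conditionally uncorrelated given $\mathcal Y$ when $S\cap S'=\emptyset$.

We next show that
$$E(x_S\mid\mathcal Y)\le M^{-|S|}y_S.\tag{A6}$$
For $h\in\{0,\ldots,M-1\}^S$, let $P^h$ be the projection for the field generated by the variables $Y_{i,\sigma_i+h_j}$, where slot $i$ lies in block $j\in S$ and addition is modulo $M$. The variables $Y_{i,\sigma_i+k}$, over all $i$ and $k$, are independent. By Lemma A1(b), $P^hP^{h'}$ is the projection for the variables common to $h$ and $h'$. If $h_j\ne h'_j$, these are $\mathcal Z(S\setminus\{j\})$-measurable, so $P^hP^{h'}v_S=0$.

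The $M^{|S|}$ vectors $P^hv_S$ are therefore mutually orthogonal projections of $v_S$, and Bessel's inequality gives $\sum_h\|P^hv_S\|^2\le y_S$. The term for $h=0$ is $x_S$. Shifting $\sigma$ preserves the distribution of $(Y,\sigma)$. Applying the second formula in (A5) and Lemma A1(a) to each shifted sample shows that all terms have the same conditional mean given $\mathcal Y$. This proves (A6).

Since $0\le x_S\le y_S$, the conditional standard deviation of $x_S$ is at most $M^{-|S|/2}y_S$. Put $\iota_j=\sum_{S\ni j}M^{-|S|/2}y_S$. Then $\sum_j\iota_j\le\max_kk2^{-k/2}\le2$. Let $J$ be the union of the blocks with $\iota_j>2^{-N/2}$. It is $\mathcal Y$-measurable and has length at most $2^{1-N/2}$. By (A5) and (A6), the variable $W_N=\|P_{\mathcal X(J^c)}z\|^2$ satisfies
$$E(W_N\mid\mathcal Y)\le\|z\|^2/M,\qquad\mathrm{var}(W_N\mid\mathcal Y)\le\sum_{j\notin J}\iota_j^2\le2^{1-N/2}.$$
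The variance bound holds because only intersecting pairs $S,S'$ contribute. These bounds are summable in $N$, so $\limsup_NW_N\le\|z\|^2/M$ almost surely. □

### A·4. *Proof of Theorem 2*

Take any sequence as in §3 with $\kappa\le1/\nu$. Let $\mathcal R$ be the limit of the events that the problem drawn satisfies $\rho(c)\le1/\nu$. Fix $r$ and $M$ for the first three steps.

*Step* 1. We identify the limit of the estimator. Conditionally on the data and labels, $\hat C_j$ is an average of $L$ independent matrices with bounded Frobenius norm and mean $C_j=E[UU^\top\mid\mathcal F(\{j+1,\ldots,b\})]$. The resolvent identity gives
$$\|\hat C_j(\hat C_j+\eta)^{-1}-C_j(C_j+\eta)^{-1}\|\le\|\hat C_j-C_j\|/\eta.$$
Let $u=Ua$. By Lemma A1(a), (4) and (6), as $L\to\infty$ and then $\eta\to0$, the variable $a^\top\hat Ga$ converges in probability to a limit within $2\exp(-2R/b^{1/2})\|u\|^2$ of $\|P_{\mathcal Y}u\|^2$. This error vanishes as $b\to\infty$. By polarization, $\hat G$ then converges to the Gram matrix of the columns of $\tilde U=P_{\mathcal Y}U$.

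The estimator (5) is a bounded continuous function of $\hat G$. At this Gram matrix, $Z$ is an isometric image of $\tilde U$, so we may substitute $\tilde U$ for $Z$.

Put $\tilde V_A=P_{\mathcal Y}V_A$ and $\tilde V=P_{\mathcal Y}V$. For each outcome, let $Q_j$ project onto the closed span of the columns of all $\tilde V_A$ with $A\in\bigcup_N\mathcal A_N$ and $A\cap B_j=\emptyset$. Put $Q=f^{-1}\sum_jQ_j$. The $j$th summand of (5) is a positive contraction that vanishes on the orthogonal complement of this span. At a fixed finite combination $x=Z_ja$, its quadratic form is at least $\|x\|^2-\|a\|^2/N$. It therefore converges strongly to $Q_j$. Letting $N\to\infty$ last, we obtain
$$\hat\Omega_\theta\to\tilde V^\top Q^r\tilde V\quad\text{in mean.}\tag{A7}$$

*Step* 2. We prove the upper bound. The columns of $\Pi V_A$ lie in $\mathcal H(\mathcal F_0)$, because $d\le K$. Those of $(I-\Pi)V_A$ are orthogonal to $\mathcal H(\mathcal F_0)$, because $\kappa\to0$. Hence $P_0\tilde V_A=\Pi V_A$.

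For each outcome, write $\mathcal S$ also for the span of the limits of orthonormal bases of the target subspaces. Let $H$ be the closed span of $\mathcal S$ and all columns of the $\tilde V_A$. On $H$, the operator $P_0$ is the projection $\Pi$ onto $\mathcal S$, and $\Omega=\tilde V^\top\Pi\tilde V$.

If $A\cap B_j=\emptyset$, Lemma A1(b) gives $\tilde V_A=P_{\mathcal Y(B_j^c)}V_A$. Thus $Q_j\preceq P_{\mathcal Y(B_j^c)}$. Decompose $x\in H$ as in (A1), using the fields $\mathcal Y(B_j)$ as blocks. Then
$$f\langle x,(I-Q)x\rangle\ge\sum_S|S|\,\|x_S\|^2\ge\|(I-\Pi)x\|^2.$$
Apply this to $Q^{r/2}x$, and use $t^r(1-t)\le1/r$ on $[0,1]$. Taking adjoints gives, on $H$,
$$\|Q^{r/2}(I-\Pi)\|\le(f/r)^{1/2}.\tag{A8}$$
For $\|x\|\le1$ we get $\|Q^{r/2}x\|\le\|\Pi x\|+(f/r)^{1/2}$. Both norms are at most one, so
$$\lambda_1(\tilde V^\top Q^r\tilde V-\Omega)\le2(f/r)^{1/2}.\tag{A9}$$

*Step* 3. We show that on $\mathcal R$ the signal persists. Each $V_A$ has the distribution of $V$, and there are countably many sets $A$. Almost surely on $\mathcal R$, therefore, $\lambda_d(V_A^\top\Pi V_A)\ge c$ for all of them. Fix such an outcome, a fold $B_j$, a unit vector $e\in\mathcal S$ and an integer $k$. Put $\zeta=1/(fk)$ and $A_1=B_j^c$.

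For $l=1,\ldots,k$, choose $a_l\in\mathbb R^K$ with $\Pi V_{A_l}a_l=e$ and $\|a_l\|\le c^{-1/2}$. Write $\tilde V_{A_l}a_l=e+z_l$, so that $\|z_l\|\le c^{-1/2}$. Theorem 1(ii) holds simultaneously for all $A$ and all rational coefficient vectors, and hence for all real ones. It supplies a set $J_l$ of length at most $\zeta$ for $z_l$. Put $A_{l+1}=A_l\setminus J_l$. Every $A_l$ avoids $B_j$ and has length at least $1-2/f$.

If $l<l'$, the fit $V_{A_{l'}}$ uses no slot in $J_l$. Since $P_{\mathcal Y}z_l=z_l$ and $z_l\perp e$,
$$|\langle z_l,z_{l'}\rangle|=|\langle z_l,V_{A_{l'}}a_{l'}\rangle|\le c^{-1/2}\|P_{\mathcal X(J_l^c)}z_l\|\le c^{-1}M^{-1/2}+c^{-1/2}\zeta.$$
The vector $e+k^{-1}\sum_lz_l$ belongs to the range of $Q_j$. Hence
$$\|(I-Q_j)e\|^2\le(ck)^{-1}+c^{-1}M^{-1/2}+c^{-1/2}\zeta.$$
Letting $k\to\infty$ and averaging over the folds gives $\|(I-Q)\Pi\|\le c^{-1/2}M^{-1/4}$. This is also true, trivially, when $d=0$. Since $0\le1-t^{r/2}\le r(1-t)$ on $[0,1]$, inequality (A8) yields
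$$\|Q^{r/2}-\Pi\|\le rc^{-1/2}M^{-1/4}+(f/r)^{1/2}.$$
Consequently, on $\mathcal R$,
$$\|\tilde V^\top Q^r\tilde V-\Omega\|\le2rc^{-1/2}M^{-1/4}+2(f/r)^{1/2}.\tag{A10}$$

*Step* 4. We make the choice of estimator uniform. Let $\mathcal P_\nu$ be the class of problems with $m\ge\nu$ and $\kappa\le1/\nu$. For a problem in this class, define the $\nu$-risk of $\theta$ to be $E\|\hat\Omega_\theta-\Omega\|$ if $\rho(c)\le1/\nu$, and $E\max\{\lambda_1(\hat\Omega_\theta-\Omega),0\}$ otherwise. We regard $n$ as part of the problem.

Choose $r$, and then $M$, so that the right-hand side of (A10) is at most $\delta/4$. By (A7), (A9) and (A10), for every sequence of finitely supported priors on the $\mathcal P_\nu$, some $\theta$ has limiting Bayes $\nu$-risk at most $\delta/2$.

Enumerate the tuning values as $\theta_1,\theta_2,\ldots$. Suppose that, for every $\nu$, no probability vector on $\theta_1,\ldots,\theta_\nu$ has average $\nu$-risk at most $\delta$ throughout $\mathcal P_\nu$. Apply the minimax theorem to the closed convex hull of the risk vectors in $[0,1]^\nu$. It gives a finitely supported prior on $\mathcal P_\nu$ under which each of $\theta_1,\ldots,\theta_\nu$ has Bayes risk above $3\delta/4$. This sequence of priors contradicts the preceding paragraph.

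A suitable probability vector therefore exists for some $\nu$. Use it to average the $\hat\Omega_\theta$. Both losses are convex, and the first dominates the second. The theorem follows with $\tau=\min(\delta,1/\nu)$. □

### A·5. *Remaining proofs*

*Proof of Corollary* 1. The rank of $\Omega$ is at most $d$. By Weyl's inequality, $\hat d>d$ implies $\lambda_1(\hat\Omega-\Omega)>c/2$. If $\lambda_d(\Omega)\ge c$, then $\hat d<d$ implies $\|\hat\Omega-\Omega\|\ge c/2$. Apply Markov's inequality, and use $\rho(c)\le\delta$ for the second assertion. □

*Proof of Corollary* 2. Let $\tau(k)$ be the tolerance in Theorem 2 for $\epsilon=c=1/k$ and $\delta=1/k^2$. Let $k=k(m)\to\infty$ so slowly that $\max(\tau_m,1/m)\le\tau(k)$ for large $m$. Since $\rho$ is nondecreasing, Theorem 2 and Corollary 1 eventually apply. □

*Proof of Proposition* 1. The matrix $(I-\Pi)E(VV^\top)(I-\Pi)$ commutes with the group and has trace at most $K$. If $\kappa>0$, its leading eigenspace is an invariant subspace of $\mathcal S^\perp$, so $D\kappa\le K$. □

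*Proof of Proposition* 2. In each case we give two models, one possibly a mixture, that share a part of their sample distributions. On that part, $\Omega=0$ in one model and $\Omega=1$ in the other. The maximum risk is then at least half the shared mass. Let $e_j$ denote coordinate vectors, and put $a=\log(1/\tau)>1$.

(i) Let $p=m$. An observation takes values in $\{0,\ldots,p\}$ and is nonzero with probability $a/m$. Let $V=e_x$, where $x$ is the first nonzero observation, and let $V=0$ if there is none. Under $F_0$, a nonzero value is uniform and $\mathcal S=\{0\}$, so $\kappa\le1/m$. Under $F_j$, a nonzero value equals $j$ and $\mathcal S=\mathrm{span}(e_j)$, so $\kappa=0$ and $\rho(c)\le e^{-a}=\tau$. The sample distribution under $F_0$ agrees with the average of those under the $F_j$ on the event that exactly one of the $n$ observations is nonzero and it is among the first $m$. This event has limiting probability $ae^{-(1+\epsilon)a}\ge\tau^{1+\epsilon}$.

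(ii) Let $p=1$, and let $V$ be the indicator that all $m$ observations are zero. If observations are nonzero with probability $a/m$ and $\mathcal S=\{0\}$, then $\kappa\le\tau$. If they are always zero and $\mathcal S=\mathbb R$, then $\kappa=\rho(c)=0$. The sample of $n$ zeros has limiting probability $\tau^{1+\epsilon}$ in the first model and probability one in the second.

(iii) Take a prime $q>m$ and observations in $\mathbb F_q^{m+1}$. Index the coordinates of $\mathbb R^p$ by the hyperplanes $H$ through the origin. Let $V=e_H$ if the observations span $H$, and let $V=0$ if they are linearly dependent. For the uniform distribution on the whole space, take $\mathcal S=\{0\}$; then $\kappa\le1/p\le1/m$. For the uniform distribution on $H$, take $\mathcal S=\mathrm{span}(e_H)$; then $\kappa=0$ and $\rho(c)\le1/(q-1)\le1/m$. Draw $H$ uniformly. In both models the sample is linearly independent with probability at least $1-1/m$, and is then uniform over all linearly independent $m$-tuples. □
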